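# Multiscale Robust Regression with Bounded Influence on Every Data Set

Claude

*Autonomous unpublished manuscript*

**Summary.** Lerman, McQuown and Mishra bounded the infinitesimal influence and the residuals of their Multiscale Strip Construction at most points of a data set. We construct a different multiscale estimator, for maps from $[0,1)^d$ to $\mathbb R^D$, with stronger guarantees. Inserting any point into any data set changes it by at most a prescribed amount. For every design, its residuals compete with every strip of given Hölder exponent $\beta\le1$ whose Hölder constant and height are at most a given number. The exceptional points number at most $2+\delta$ times the outliers of the strip, plus a chosen allowance. The constants do not depend on $D$, and both the order of the influence bound and the factor 2 are optimal. In the absence of outliers, the estimator has exactly the smallest maximal bias among all estimators with the same influence bounds, provided that $D=1$ or $D$ exceeds the number of scales. Higher smoothness is treated under a nondegeneracy condition on the design.

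*Keywords:* Robust regression, Finite-sample influence, Minimax bias, Multiscale analysis

## 1. Introduction

The Multiscale Strip Construction (MSC) fits a curve to $N$ points in $\mathbb R\times\mathbb R^D$ by least squares inside nested dyadic cylinders. The main theorem of Lerman, McQuown and Mishra (hereafter LMM) concerns a set of more than $(1-\alpha_0)N$ data points. On this set the empirical influence function is at most $2c_0/\lambda_0$, where $\alpha_0,c_0,\lambda_0$ are parameters of the method. For a single grid, the residual there is at most $2c_0\,\ell(Q_{\rm stop}(x))$, where $Q_{\rm stop}(x)$ is the interval at which the algorithm stops.

That theorem has three limitations. The influence is infinitesimal, concerns only the retained points, and is computed with the cylinders held fixed, although they depend discontinuously on the data. The stopping scales are not bounded, so the residuals need not be small. Finally, the predictor is one-dimensional and the local fits are linear. LMM list the last two issues as directions for further work.

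This paper addresses all three with a new estimator, the Multiscale Flow Construction (MFC). Theorem 3.1 bounds the actual effect of an arbitrary new point on an arbitrary data set. It also compares the fit with all Hölder strips of exponent $\beta\le1$ and given constants, in every dimension and without assumptions on the design. Theorem 3.2 finds the exact least bias, for outlier-free data, that prescribed influence bounds permit, when $D=1$ or $D$ exceeds the number of scales. The MFC attains this value. Theorem 3.3 covers every $\beta>0$ at points where the design is nondegenerate.

Optimizing accuracy under an influence bound is Hampel's problem (Hampel et al., 1986). Finite-sample influence bounds are known for regularized kernel methods (Bousquet and Elisseeff, 2002; Christmann and Steinwart, 2007). The closest recent works are Chakraborty et al. (2026), on minimax risk under a sensitivity constraint in sampling models, and Iverson et al. (2026), on the sensitivity of Gaussian mean estimators. Cummings and Durfee (2020) approximate any scalar statistic by one with prescribed individual sensitivities, within a factor 2 of the optimum. Their method takes exponential time in general, and for vector outputs its loss is linear in the dimension. We know of no earlier result giving the design-free bound of Theorem 3.1 or the exact vector-valued optimum of Theorem 3.2.

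Risk bounds for contaminated nonparametric regression with random noise appear in Du et al. (2018), Zhao and Wan (2023), Moradi et al. (2025) and Li and Neykov (2026). Our results are deterministic, and neither imply nor follow from theirs.

Several ingredients are borrowed:

- The top-down dyadic scheme comes from the MSC, and the count of exceptional points is the usual maximal cube argument (Stein, 1993).
- Bounded steps toward data points are used by Bertsekas (2011), Cardot et al. (2012) and Karimireddy et al. (2021).
- Stability is deduced from nonexpansive steps as in Hardt et al. (2016).
- The angle estimate in Lemma A.3 is the one used for geometric medians by Minsker (2015).
- The orthogonal moves in our lower bound resemble those of Abernethy et al. (2008).

Section 2 defines the estimator, Section 3 states its properties, and Section 4 discusses what remains open. The proofs are in the appendices.

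## 2. Description of the MFC Method

The input is a finite multiset
$$E=\{(x_i,y_i)\}_{i=1}^N\subset Q_0\times\mathbb R^D,\qquad Q_0=[0,1)^d .$$
The parameters are an integer $J\ge0$ and weights $\eta_0,\dots,\eta_J\ge0$. They stay fixed when points are inserted or deleted. The norm $\|\cdot\|$ is Euclidean, and $t_+=\max(t,0)$.

### 2.1. Cubes and shells

Put $\ell_j=2^{-j}$ and $h=\ell_J$. Let $Q_j(x)$ be the half-open dyadic cube of side $\ell_j$ containing $x$. The shells
$$A_j(x)=Q_j(x)\setminus Q_{j+1}(x)\quad(0\le j<J),\qquad A_J(x)=Q_J(x)$$
partition $Q_0$. Set $\rho(x,z)=\ell_j$ when $z\in A_j(x)$. Then $\rho$ is symmetric and $\rho(x,z)\ge\max(h,\|x-z\|_\infty)$. We write $n(A)$ for the number of data points with $x_i\in A$, and $\ell(Q)$ for the side of a cube $Q$.

### 2.2. Local flows and output

Let $\Phi$ be a convex Lipschitz function on a finite-dimensional Hilbert space. For every initial value there is a unique Lipschitz path with $\theta'(\tau)\in-\partial\Phi(\theta(\tau))$ for almost every $\tau\in[0,1]$ (Brezis, 1973, Theorem 3.1). We write $\theta(1)=\mathcal F_\Phi(\theta(0))$.

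Given $x\in Q_0$, start from $\theta_{-1}=0$ and set
$$\Phi_j(\theta)=\eta_j\sum_{x_i\in A_j(x)}\|y_i-\theta\|,\qquad \theta_j=\mathcal F_{\Phi_j}(\theta_{j-1}),\qquad j=0,\dots,J .$$
The output is $C_E(x)=\theta_J$.

Thus the shells act in turn, from far to near. Each point of $A_j(x)$ pulls the estimate toward its response with force $\eta_j$ for one unit of time. No point is discarded, and each point acts at only one scale.

### 2.3. Polynomial version

Fix a degree $m$ and let $p=\binom{m+d}{d}$. For $\mathbb R^D$-valued polynomials $P(z)=\sum_{|k|\le m}a_k(z-x)^k$, define
$$\|P\|_j^2=\sum_{|k|\le m}\ell_j^{2|k|}\|a_k\|^2 .$$
Start from $P_{-1}=0$. Obtain $P_j$ from $P_{j-1}$ by the flow of
$$\Phi_j(P)=\eta_j\sum_{x_i\in A_j(x)}\|y_i-P(x_i)\|$$
in the inner product of $\|\cdot\|_j$. The output is $C_E(x)=P_J(x)$. For $m=0$ this is the estimator of Section 2.2, which is the one meant unless we say otherwise.

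## 3. Properties of the MFC

### Influence and bias on arbitrary data

A *strip of class $(L,\beta)$* is a pair $f:Q_0\to\mathbb R^D$, $S:Q_0\to[0,\infty)$ such that, for all $x,z$,
$$\|f(x)\|\le L,\qquad \|f(z)-f(x)\|+|S(z)-S(x)|\le L\rho(x,z)^\beta .$$
Its *outliers* are the data points with $\|y_i-f(x_i)\|>S(x_i)$. The class includes Hölder graphs with constant width, and it also allows jumps across dyadic boundaries.

**Theorem 3.1.** *Let $0<\beta\le1$, $0<\delta\le1$ and $L,\nu>0$. Apply the MFC with $\eta_j=\eta(\ell_j)$, where*
$$\eta(r)=26\,\delta^{-3/2}\,\frac{L\,r^{\beta-d}}{\nu}.$$
*The following hold for all $d,D,J$ and every data set $E$.*

*(i) For every new point $(x',y')\in Q_0\times\mathbb R^D$ and every $x\in Q_0$,*
$$\|C_{E\cup\{(x',y')\}}(x)-C_E(x)\|\le\eta(\rho(x,x')).\tag{1}$$

*(ii) For every strip $(f,S)$ of class $(L,\beta)$, with set of outliers $O$, there is $G\subseteq E\setminus O$ with*
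$$|G|\ge N-\nu-(2+\delta)|O|\tag{2}$$
*such that all $(x,y)\in G$ satisfy*
$$\|C_E(x)-f(x)\|\le2\delta^{-1/2}\big(S(x)+Lh^\beta\big),\tag{3}$$
$$\|y-C_E(x)\|\le3\delta^{-1/2}\big(S(x)+Lh^\beta\big).\tag{4}$$

The proof is in Appendix B. Inequalities (2), (1) and (4) replace the three conclusions of LMM. Inequality (3) also bounds the distance to the underlying curve, which their theorem does not do. Applying (1) repeatedly bounds the effect of any number of insertions and deletions.

In the setting of LMM, take $d=\beta=\delta=1$ and $\nu=\alpha N$. Every insertion then changes the entire curve by at most $26L/(\alpha N)$. This bound does not involve $h$, so the term $Lh$ can be made arbitrarily small without increasing it.

The estimator does not use the strip, so (ii) holds for all strips at once. In particular, let $f$ be bounded by $L$ and $\beta$-Hölder with constant $L$ for $\|\cdot\|_\infty$. Taking $S\equiv t$ gives, for every $t\ge0$,
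$$\#\{i:\|y_i-C_E(x_i)\|>3\delta^{-1/2}(t+Lh^\beta)\}\le\nu+(2+\delta)\,\#\{i:\|y_i-f(x_i)\|>t\}.$$
Hence the whole distribution of the residuals is controlled, whatever the local noise levels are.

The competing strip may also be the one produced by the MSC. This recovers the residual bound of LMM, up to constants, together with (1). The proof is in Appendix C.

**Corollary 3.1.** *Run the MSC with one grid on $[0,1)$. Assume that its lines have slopes of norm at most $V$, and that its output $\widetilde C$ has norm at most $M$. Assume also the conclusion of LMM that $\|y-\widetilde C(x)\|\le2c_0\ell(Q_{\rm stop}(x))$ at all but $\alpha_0N$ points. Then the MFC with $\beta=\delta=1$, $\nu=\alpha_0N$ and $L=3c_0+3V+2M$ satisfies (1), and*
$$\|y-C_E(x)\|\le6c_0\,\ell(Q_{\rm stop}(x))+3Lh$$
*at all but $4\alpha_0N$ points.*

### The exact cost of bounded influence

Fix $x$, design points $x_1,\dots,x_N$, arbitrary weights $\eta_j\ge0$, and radii
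$$w_{-1}\ge w_0\ge\dots\ge w_J\ge0 .$$
Put $W_j=\eta_j\,n(A_j(x))$. Call a target $a\in\mathbb R^D$ and responses $y_1,\dots,y_N$ *admissible* if
$$\|a\|\le w_{-1},\qquad \|y_i-a\|\le w_j\ \text{ whenever }x_i\in A_j(x).$$
Let $\mathcal T$ be the class of all maps $T$ from finite data sets to $\mathbb R^D$ that change by at most $\eta_j$ when a point located in $A_j(x)$ is inserted. The *maximal bias* $B(T)$ is the supremum of $\|T(E)-a\|$ over admissible targets and responses.

Define $s_{-1}=0$ and
$$s_j=\Big(\sqrt{s_{j-1}^2+w_{j-1}^2-w_j^2}-W_j\Big)_+ ,$$
and set
$$b_1=\max_{-1\le j\le J}\Big(w_j-\sum_{k>j}W_k\Big),\qquad b_\infty=\sqrt{s_J^2+w_J^2}.$$

**Theorem 3.2.** *The map $T_*:E\mapsto C_E(x)$ belongs to $\mathcal T$, and*
$$B(T_*)=\min_{T\in\mathcal T}B(T)=\begin{cases}b_1,&D=1,\\ b_\infty,&D\ge J+2.\end{cases}$$
*In every dimension, $b_1\le\inf_{\mathcal T}B\le B(T_*)\le b_\infty$, and the MFC with weights $2\eta_j$ has maximal bias at most $\sqrt2\,b_1$.*

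The proof is in Appendix D. The MFC does not use the radii, so in the two stated cases it is minimax for all choices of them simultaneously.

Take $w_{-1}=L$ and $w_j=L\ell_j^\beta$, and suppose that $x$ is not a design point. The extremal data in the proof then lie on strips of class $(L,\beta)$ and width zero. So the same values are the exact minimax errors for recovering $f(x)$ from noiseless samples in the class of Theorem 3.1.

The two values can differ. If $J=0$ and $W_0=w_{-1}-w_0$, then $b_1=w_0$, while $b_\infty\to\sqrt2\,w_0$ as $w_{-1}\to\infty$. The inequality $b_1\ge w_{-1}-\sum_kW_k$ shows that some bound on the height of $f$ is necessary.

### Sharpness of Theorem 3.1

For $\beta>0$ let $m=\lceil\beta\rceil-1$. We write $f\in\mathcal H(L,\beta)$ if for every $x\in Q_0$ there is a polynomial $F_x$ of degree at most $m$ with
$$\|F_x\|_0\le L,\qquad \|f(z)-F_x(z)\|\le L\|z-x\|_\infty^\beta\quad(z\in Q_0).$$
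Here $\|\cdot\|_0$ is the norm of Section 2.3, centered at $x$. If $\beta\le1$, then $(f,0)$ is a strip of class $(L,\beta)$.

**Proposition 3.1.** *Consider any estimator that changes by at most $\bar\eta$, at every location, when a point is inserted.*

*(a) For each $\beta>0$ there is $c=c(d,\beta)>0$ with the following property. Let $r\le1$ be dyadic, and let $k$ be a positive multiple of $4/r$ with $k^d\le N$. If $\bar\eta\le\frac c2Lr^{\beta-d}k^{-d}$, then there are $N$ points on the graph of some $f\in\mathcal H(L,\beta)$ for which at least $2^{-d-1}k^d$ residuals are at least $\frac c2Lr^\beta$.*

*(b) Let $\beta\le1$, $\bar\eta\le L/4$ and $1\le q\le N/2$. There are $N$ points, all but at most $q$ of them on the graph of some $f\in\mathcal H(L,\beta)$, for which at least $2q$ residuals are at least $L/4$.*

The proof is in Appendix E. Suppose that $h$ and $\nu/N$ are small and $\nu h^d\ge1$. Part (a), with $r\asymp h$ and $k^d\asymp\nu$, shows that (2) and (4) force an influence of order at least $Lh^{\beta-d}/\nu$. This matches (1). Part (b), with $q$ much larger than $\nu$, shows that $2+\delta$ cannot be replaced by a constant below 2.

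### Higher smoothness

Let $0<\lambda_0\le1$. Call $x$ *nondegenerate* if, for every $j\le J$ and every scalar polynomial $P$ of degree at most $m$,
$$\sum_{x_i\in A_j(x)}P(x_i)^2\ge\lambda_0\,n(Q_j(x))\,\|P\|_j^2.\tag{5}$$
This plays the role of the lower bound on the local variance of the predictor in the MSC. Let $N_{\rm deg}$ be the number of data points at which (5) fails.

**Theorem 3.3.** *Let $\beta,L,\nu>0$. Apply the polynomial MFC with $m=\lceil\beta\rceil-1$ and*
$$\eta_j=2^{\beta+5}p\,\lambda_0^{-2}L\,\ell_j^{\beta-d}/\nu .$$
*For every data set, inserting a point located in $A_j(x)$ changes $C_E(x)$ by at most $\sqrt p\,\eta_j$.*

*Moreover, let $f\in\mathcal H(L,\beta)$ and $t\ge0$, and let $O$ consist of the points with $\|y_i-f(x_i)\|>t$. There is $G\subseteq E\setminus O$ with*
$$|G|\ge N-\nu-\frac{4p}{\lambda_0}|O|-N_{\rm deg}$$
*on which*
$$\|C_E(x)-f(x)\|\le\frac{8\sqrt p}{\lambda_0}\,(t+Lh^\beta).$$

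The proof is in Appendix F. There we also check (5) for designs satisfying
$$\Lambda^{-1}\le\frac{n(Q)}{N\ell(Q)^d}\le\Lambda\tag{6}$$
for all dyadic cubes of side at least $h/k_0$, where $k_0$ depends only on $d$ and $m$. For these designs $N_{\rm deg}=0$ with $\lambda_0=c(d,m)\Lambda^{-2}$.

### Complexity

For $m=0$ the flows can be replaced by explicit steps. Fix an integer $s\ge1$ and sweep $s$ times through the points of $A_j(x)$, in lexicographic order of $(x_i,y_i)$. At each point, move $\theta$ toward $y_i$ by the distance $\min(\eta_j/s,\|y_i-\theta\|)$.

**Proposition 3.2.** *For every fixed $s$, this estimator satisfies Theorem 3.1(i) and Theorem 3.2. It satisfies Theorem 3.1(ii), with $Lh^\beta$ added to the right sides of (3) and (4), whenever*
$$s\ge26\,\delta^{-3/2}\max_{\ell(Q)\ge h}\frac{n(Q)}{\nu\,\ell(Q)^d},$$
*the maximum being over dyadic cubes. After sorting, all $N$ fitted values are computed in $O(2^dsND(J+1))$ operations.*

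The proof is in Appendix G. The choice $s=\lceil26\delta^{-3/2}N/(\nu h^d)\rceil$ works for every design. If $\nu=\alpha N$ and the upper bound in (6) holds, then $s=\lceil26\delta^{-3/2}\Lambda/\alpha\rceil$ suffices, and the cost is linear in $ND$.

## 4. Discussion

**Reaching small scales.** Theorem 3.1 shows that the MFC attains, up to constants, the local width of every competing strip. LMM asked for a guarantee of this kind for the MSC. We have obtained it by changing the estimator, and do not settle the question for the MSC itself.

**Random noise and adaptation.** The bounds allow worst-case errors inside the strip, so they do not show that independent noise is averaged out. The weights in Theorems 3.1 and 3.3 also require $L$ and $\beta$ to be given.

**Remaining cases.** We have not determined the exact minimax bias for $2\le D\le J+1$, or in the presence of outliers. We also do not know whether condition (5) can be removed for $\beta>1$.

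## A. Three Lemmas on Flows

**Lemma A.1.** *Let $g$ be continuous on $[0,1]$. Suppose that on $\{g>w\}$ it is locally absolutely continuous, with $g'\le\Delta$ almost everywhere. Then*
$$g(1)\le\max\{g(0)+\Delta,\ w+\Delta_+\}.$$

*Proof.* If $g>w$ throughout, integrate over $[0,1]$. Otherwise integrate from the last time at which $g\le w$. ∎

**Lemma A.2.** *Let $\Phi,\Psi$ be convex and Lipschitz, and let $\Psi$ have Lipschitz constant $\eta$. Then*
$$\|\mathcal F_{\Phi+\Psi}(\theta)-\mathcal F_\Phi(\tilde\theta)\|\le\|\theta-\tilde\theta\|+\eta .$$
*In particular, $\mathcal F_\Phi$ is nonexpansive.*

*Proof.* Let $u(\tau)$ be the difference of the two paths. We have $\partial(\Phi+\Psi)=\partial\Phi+\partial\Psi$. The operator $\partial\Phi$ is monotone, and subgradients of $\Psi$ have norm at most $\eta$. Hence $\langle u,u'\rangle\le\eta\|u\|$ almost everywhere. Apply Lemma A.1 to $\|u\|$ with $w=0$. ∎

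**Lemma A.3.** *Let $\theta(\tau)$ follow the flow of $\eta\sum_i\|y_i-\theta\|$, and put $g=\|\theta-a\|$. Suppose that $n_{\rm in}$ of the $y_i$ lie within distance $w$ of $a$, and that the remaining $n_{\rm out}$ are arbitrary. Almost everywhere on $\{g>w\}$,*
$$g'\le\eta\Big(n_{\rm out}-n_{\rm in}\sqrt{1-w^2/g^2}\Big).$$
*If $D=1$, the square root can be replaced by 1.*

*Proof.* We have $\theta'=\eta\sum_iu_i$, where $\|u_i\|\le1$ and $u_i=(y_i-\theta)/\|y_i-\theta\|$ if $y_i\ne\theta$. Therefore
$$gg'=-\eta\sum_i\langle u_i,a-\theta\rangle .$$
Each inner product is at least $-g$. If $\|y_i-a\|\le w<g$, then $\sigma=\|y_i-\theta\|>0$ and
$$2\sigma\langle u_i,a-\theta\rangle=\sigma^2+g^2-\|y_i-a\|^2\ge\sigma^2+g^2-w^2\ge2\sigma\sqrt{g^2-w^2}.$$
If $D=1$, such a $y_i$ lies on the same side of $\theta$ as $a$, so the inner product equals $g$. ∎

## B. Proof of Theorem 3.1

### B.1. Proof of (1)

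Let $x'\in A_j(x)$. The insertion adds the $\eta_j$-Lipschitz function $\eta_j\|y'-\cdot\|$ to $\Phi_j$ and leaves every other $\Phi_k$ unchanged. By Lemma A.2, $\theta_j$ changes by at most $\eta_j$, and the later flows do not increase this difference. The argument applies to arbitrary weights.

### B.2. Proof of (2)

Let $o(A)$ count the outliers located in $A$, and put $\gamma=1/(2+\delta)$. Call a dyadic cube $Q$ of side at least $h$

- *sparse* if $n(Q)<\nu\,\ell(Q)^d$;
- *contaminated* if $o(Q)>\gamma\,n(Q)$.

Let $G$ consist of the points of $E\setminus O$ located in no such cube.

The maximal sparse cubes are disjoint and have total volume at most 1. They therefore contain at most $\nu$ points. The maximal contaminated cubes are also disjoint, so their union $U$ contains at most $o(U)/\gamma$ points. Consequently
$$N-|G|\le\nu+o(U)/\gamma+\big(|O|-o(U)\big)\le\nu+|O|/\gamma .\tag{7}$$

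### B.3. Proof of (3) and (4)

Fix $x$ in no sparse or contaminated cube, and abbreviate $Q_j=Q_j(x)$, $A_j=A_j(x)$. Put
$$a=f(x),\qquad w_j=S(x)+L\ell_j^\beta,\qquad \lambda=2\delta^{-1/2},\qquad \kappa=\sqrt{1-\delta/4}.$$
A point located in $A_j$ that is not an outlier satisfies
$$\|y_i-a\|\le S(x_i)+\|f(x_i)-f(x)\|\le w_j .$$

Define the additive set function $b(A)=o(A)-\kappa\,(n(A)-o(A))$, and let $\Delta_j=\eta_jb(A_j)$. By Lemma A.3, the distance $g$ from $a$ during the $j$th flow satisfies $g'\le\Delta_j$ on $\{g>\lambda w_j\}$. Writing $e_j=\|\theta_j-a\|$, Lemma A.1 gives
$$e_j\le\max\{e_{j-1}+\Delta_j,\ \lambda w_j+(\Delta_j)_+\}.\tag{8}$$
Let $\Gamma_j=\sum_{k=j}^J\Delta_k$ and $\Gamma_{J+1}=0$. Since $e_{-1}\le L$, iterating (8) yields
$$e_J\le\max\Big\{L+\Gamma_0,\ \max_{0\le j\le J}\big[\lambda w_j+\max(\Gamma_j,\Gamma_{j+1})\big]\Big\}.\tag{9}$$

It remains to bound $\Gamma_j$. For $0<\delta\le1$ we have $\kappa\ge1-\delta/7$, and so
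$$\kappa(1-\gamma)-\gamma=\frac{\kappa(1+\delta)-1}{2+\delta}\ge\frac{5\delta}{21}.$$
No $Q_k$ is contaminated or sparse, hence
$$b(Q_k)\le-\frac{5\delta}{21}\,n(Q_k)\le-\frac{5\delta}{21}\,\nu\ell_k^d .$$
The weights $\eta_k$ are nondecreasing in $k$ because $\beta\le d$. Summation by parts therefore gives
$$\Gamma_j=\eta_jb(Q_j)+\sum_{k>j}(\eta_k-\eta_{k-1})\,b(Q_k)\le-\frac{130}{21}\,\delta^{-1/2}L\ell_j^\beta\le-3\lambda L\ell_j^\beta .$$

In particular $L+\Gamma_0<0$. For $j<J$ we use $\ell_{j+1}^\beta\ge\ell_j^\beta/2$ and $\lambda\ge2$ to obtain
$$\lambda w_j+\max(\Gamma_j,\Gamma_{j+1})\le\lambda S(x)-\tfrac12\lambda L\ell_j^\beta\le\lambda S(x)-L\ell_j^\beta.\tag{10}$$
For $j=J$ the bracket in (9) equals $\lambda w_J$. Thus $e_J\le\lambda w_J$, which is (3). Adding $\|y-f(x)\|\le S(x)$ gives (4). ∎

## C. Proof of Corollary 3.1

We use three features of the MSC.

1. The cylinders are nested. For $Q\ne Q_0$, the cylinder of $Q$ lies within vertical distance $c_0\ell(Q)$ of a line $\mathbf L_Q$.
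2. Below the first level, $\mathbf L_Q$ is the least squares line of the points over $Q$ in the parent's cylinder.
3. On a stopping interval, $\widetilde C$ is the line of that interval or of its parent.

By Theorem 3.1 it suffices to show that $f=\widetilde C$ and $S=2c_0\ell(Q_{\rm stop})$ form a strip of class $(L,1)$. Given $x$ and $z$, let $Q$ be the dyadic interval of length $\rho(x,z)$ containing both.

If $Q$ lies in a stopping interval, then $S(x)=S(z)$ and $\|f(x)-f(z)\|\le V\ell(Q)$.

Otherwise both stopping intervals lie strictly inside $Q$, so $|S(x)-S(z)|\le c_0\ell(Q)$. If $Q=Q_0$, the bound $\|f(x)-f(z)\|\le2M$ finishes this case.

If $Q\ne Q_0$, write $f(x)=\mathbf L_{Q'}(x)$ with $x\in Q'\subseteq Q$. When $Q'\ne Q$, the line $\mathbf L_{Q'}$ passes through the centroid of a set of points lying over $Q'$ in the cylinder of $Q$. By convexity, this centroid is within vertical distance $c_0\ell(Q)$ of $\mathbf L_Q$. Hence
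$$\|f(x)-\mathbf L_Q(x)\|\le c_0\ell(Q)+2V\ell(Q')\le(c_0+V)\,\ell(Q).$$
The final bound is trivial when $Q'=Q$, and it holds for $z$ as well. Therefore $\|f(x)-f(z)\|\le(2c_0+3V)\ell(Q)$. ∎

## D. Proof of Theorem 3.2

Membership of $T_*$ in $\mathcal T$ was proved in Appendix B.1.

### D.1. Upper bounds

Fix admissible data and put $e_j=\|\theta_j-a\|$. We show by induction that $e_j^2\le s_j^2+w_j^2$. This holds for $j=-1$.

During the $j$th flow let $g=\|\theta-a\|$ and $q=\sqrt{(g^2-w_j^2)_+}$. On $\{q>0\}$, Lemma A.3 gives $q'=gg'/q\le-W_j$. The induction hypothesis gives
$$q(0)\le\sqrt{s_{j-1}^2+w_{j-1}^2-w_j^2}.$$
By Lemma A.1, $q(1)\le(q(0)-W_j)_+\le s_j$. This completes the induction, and $B(T_*)\le b_\infty$.

If $D=1$, the same two lemmas give $e_j\le\max(e_{j-1}-W_j,\ w_j)$. Iteration yields $B(T_*)\le b_1$.

With doubled weights and any $D$, we have $g'\le-\sqrt2\,W_j$ on $\{g>\sqrt2\,w_j\}$. Hence $e_j\le\max(e_{j-1}-\sqrt2\,W_j,\ \sqrt2\,w_j)$, and so $e_J\le\sqrt2\,b_1$.

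### D.2. The lower bound $b_1$

Let $T\in\mathcal T$. Fix $j\in\{-1,\dots,J\}$ and a unit vector $u$. For each sign put $a_\pm=\pm w_ju$. Assign the response $0$ in the shells of index at most $j$, and the response $a_\pm$ in the remaining shells. Both choices are admissible.

The two data sets arise from a common subset by insertions in the shells $k>j$. The two values of $T$ are therefore at most $2\sum_{k>j}W_k$ apart, while the targets are $2w_j$ apart. One of the two errors is at least $w_j-\sum_{k>j}W_k$.

### D.3. The lower bound $b_\infty$

Let $u_0,\dots,u_{J+1}$ be orthonormal and let $T\in\mathcal T$. We build the data one shell at a time, starting from $E_{-1}=\emptyset$ and $v_{-1}=0$. Write $t_j=T(E_j)$. Given $E_{j-1}$, set
$$v_j=v_{j-1}\pm\sqrt{w_{j-1}^2-w_j^2}\;u_j ,$$
with the sign chosen so that $\langle v_j-v_{j-1},\,t_{j-1}-v_{j-1}\rangle\le0$. Form $E_j$ by inserting $(x_i,v_j)$ for all $x_i\in A_j(x)$. Then
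$$\|t_{j-1}-v_j\|^2\ge\|t_{j-1}-v_{j-1}\|^2+w_{j-1}^2-w_j^2,\qquad\|t_j-t_{j-1}\|\le W_j .$$
Induction gives $\|t_j-v_j\|\ge s_j$.

Finally let $a=v_J\pm w_Ju_{J+1}$, with the sign chosen so that $\langle a-v_J,\,t_J-v_J\rangle\le0$. Then $\|t_J-a\|^2\ge s_J^2+w_J^2$. By orthogonality,
$$\|a-v_j\|^2=\sum_{k=j+1}^J(w_{k-1}^2-w_k^2)+w_J^2=w_j^2\qquad(-1\le j\le J).$$
So $a$ and $E_J$ are admissible, and $B(T)\ge b_\infty$. ∎

To justify the remark after the theorem, take $w_{-1}=L$ and $w_j=L\ell_j^\beta$. Define $f(x)=a$ and $f=v_j$ on $A_j(x)\setminus\{x\}$. If $z\in A_j(x)$ and $z'\in A_k(x)$ with $j<k$, then $\rho(z,z')=\ell_j$ and $\|v_j-v_k\|\le w_j$. Also $\|a-v_j\|=w_j$ and $\|v_j\|\le L$. Thus $(f,0)$ is a strip of class $(L,\beta)$. The same check applies to the responses in D.2.

## E. Proof of Proposition 3.1

Let $u$ be a unit vector in $\mathbb R^D$.

(a) Fix a smooth function $\varphi$, compactly supported in $(0,1)^d$ and equal to 1 on $[1/4,3/4]^d$. Give each dyadic cube $Q$ of side $r$, with lower corner $x_Q$, a sign $\sigma_Q$. Set
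$$f_\sigma(z)=cLr^\beta\sum_Q\sigma_Q\,\varphi\big((z-x_Q)/r\big)\,u .$$
By Taylor's theorem, all these functions belong to $\mathcal H(L,\beta)$ if $c=c(d,\beta)$ is small enough.

Sample $f_\sigma$ at the centers of the $k^d$ grid cells of side $1/k$, and at $N-k^d$ copies of the origin, where $f_\sigma=0$. Reversing one sign replaces at most $(kr)^d$ points. It therefore changes the estimator by at most $2\bar\eta(kr)^d\le cLr^\beta$.

A fraction $2^{-d}$ of the grid points of $Q$ lie in its central cube of side $r/2$. At each of them the reversal changes the response by $2cLr^\beta$. For one of the two signs, the residual at that point is thus at least $\frac c2Lr^\beta$. Averaging over all sign patterns proves (a).

(b) The functions $f_\pm(z)=\pm\frac L2(1-2\|z\|_\infty)_+\,u$ belong to $\mathcal H(L,\beta)$. Place $N-2q$ points at $(\frac12,\dots,\frac12)$ with response $0$, and $2q$ points at the origin. In the data set $E_k$, give $k$ of the latter the response $-\frac L2u$ and the rest the response $\frac L2u$. For $0\le k\le 2q$, at most $q$ points of $E_k$ lie off the graph of a suitable $f_\pm$.

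Let $t_k$ be the $u$-component of the estimate at the origin. Then $|t_{k+1}-t_k|\le2\bar\eta\le L/2$. If $t_0\le L/4$, take $E_0$. If $t_{2q}\ge-L/4$, take $E_{2q}$. Otherwise some $k$ has $|t_k|\le L/4$, and we take $E_k$. In each case all $2q$ residuals at the origin are at least $L/4$. ∎

## F. Proof of Theorem 3.3

The definition of the norms and the Cauchy–Schwarz inequality give
$$\|P(x)\|\le\|P\|_{j+1}\le\|P\|_j,\qquad\|P(z)\|\le\sqrt p\,\|P\|_j\quad(z\in Q_j(x)).\tag{11}$$
An insertion in $A_j(x)$ adds to $\Phi_j$ a convex function that is $\sqrt p\,\eta_j$-Lipschitz for $\|\cdot\|_j$. Each later flow is nonexpansive in its own norm, and the norms decrease. Lemma A.2 and (11) therefore give the influence bound.

Define $G$ as in Appendix B.2 with $\gamma=\lambda_0/(4p)$, and also remove the points at which (5) fails. The bound on $|G|$ follows from (7).

Fix a location $x$ of a point of $G$. Put $w_j=t+L\ell_j^\beta$ and $K=8\sqrt p/\lambda_0$. We prove by induction that $\|P_j-F_x\|_j\le Kw_j$.

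During the $j$th flow write $R=P-F_x$, $g=\|R\|_j$ and $n=n(Q_j(x))$. The subgradient inequality gives
$$gg'\le\Phi_j(F_x)-\Phi_j(P).$$
For $x_i\in A_j(x)$, consider the difference $\|y_i-F_x(x_i)\|-\|y_i-P(x_i)\|$.

- If the point is not in $O$, then $\|y_i-F_x(x_i)\|\le w_j$. The difference is at most $2w_j-\|R(x_i)\|$.
- If the point is in $O$, the difference is at most $\|R(x_i)\|\le2\sqrt p\,g-\|R(x_i)\|$.

Applying (5) to each coordinate of $R$ and using (11), we obtain for $g>0$
$$\sum_{x_i\in A_j(x)}\|R(x_i)\|\ge\frac{1}{\sqrt p\,g}\sum_{x_i\in A_j(x)}\|R(x_i)\|^2\ge\frac{\lambda_0ng}{\sqrt p}.$$
The shell contains at most $\gamma n$ outliers, so
$$g'\le\eta_jn\Big(\frac{2w_j}{g}+2\gamma\sqrt p-\frac{\lambda_0}{\sqrt p}\Big)=\eta_jn\Big(\frac{2w_j}{g}-\frac{\lambda_0}{2\sqrt p}\Big).$$
Since $n\ge\nu\ell_j^d$, on $\{g>Kw_j\}$ this gives
$$g'\le-\frac{\lambda_0\,\eta_jn}{4\sqrt p}\le-KL(2\ell_j)^\beta .$$

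Initially $g(0)\le K\big(t+L(2\ell_j)^\beta\big)$. For $j=0$ this follows from $\|F_x\|_0\le L$, and for $j>0$ from the induction hypothesis and (11). Lemma A.1 now gives $g(1)\le Kw_j$. Taking $j=J$ and using $F_x(x)=f(x)$ completes the proof. ∎

It remains to check the claim about (6). The shell $A_j(x)$ contains a dyadic cube $Q'$ of side $\ell_j/2$. Let $P$ be scalar with $\|P\|_j=1$. After rescaling, compactness gives $\sup_{Q'}|P|\ge c_1$ and $\sup_{Q'}\|\nabla P\|\le c_2/\ell_j$, with positive constants depending only on $d$ and $m$.

Hence $|P|\ge c_1/2$ on a dyadic subcube of $Q'$ of side $\ell_j/k_0$, for a suitable power of two $k_0=k_0(d,m)$. By (6), this subcube contains at least $\Lambda^{-2}k_0^{-d}\,n(Q_j(x))$ points. This proves (5) with $\lambda_0=\min\{1,c_1^2k_0^{-d}/4\}\,\Lambda^{-2}$.

## G. Proof of Proposition 3.2

Each move is the time-one flow of $(\eta_j/s)\|y_i-\cdot\|$, so the lemmas of Appendix A apply to it. An insertion in $A_j(x)$ adds $s$ moves and preserves the order of the others. Lemma A.2 bounds their total effect by $\eta_j$. The estimates of Appendix D.1 hold move by move, and the decrements $\eta_j/s$ in a shell add up to $W_j$. This proves the first assertion.

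For the second, apply the argument for (8) to each move. Its increment is $\eta_j/s$ for an outlier and $-\kappa\eta_j/s$ otherwise. Iterating through the shell gives (8), with $(\Delta_j)_+$ replaced by the largest sum of increments over a final segment of the moves, possibly empty.

Such a segment consists of a partial sweep and at most $s$ full sweeps. Its sum is therefore at most
$$\eta_j\,n(A_j(x))/s+(\Delta_j)_+\le L\ell_j^\beta+(\Delta_j)_+ ,$$
by the assumption on $s$. For $j<J$, the extra term is absorbed by (10). For $j=J$, it adds $Lh^\beta$.

Finally, for $j<J$ the value $\theta_j$ depends on $x$ only through $Q_{j+1}(x)$, and $\theta_J$ only through $Q_J(x)$. We compute these values from the top down, for occupied cubes only. At each level a data point is used by at most $2^d$ cubes, at a cost of $O(sD)$ for each. ∎

## References

Abernethy, J., P. L. Bartlett, A. Rakhlin, and A. Tewari (2008). Optimal strategies and minimax lower bounds for online convex games. In *COLT*.

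Bertsekas, D. P. (2011). Incremental proximal methods for large scale convex optimization. *Math. Program. 129*, 163–195.

Bousquet, O. and A. Elisseeff (2002). Stability and generalization. *J. Mach. Learn. Res. 2*, 499–526.

Brezis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.

Cardot, H., P. Cénac, and P.-A. Zitt (2012). Recursive estimation of the conditional geometric median in Hilbert spaces. *Electron. J. Stat. 6*, 2535–2562.

Chakraborty, A., Y. Luo, and R. F. Barber (2026). Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.

Christmann, A. and I. Steinwart (2007). Consistency and robustness of kernel-based regression in convex risk minimization. *Bernoulli 13*, 799–819.

Cummings, R. and D. Durfee (2020). Individual sensitivity preprocessing for data privacy. In *SODA*. arXiv:1804.08645.

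Du, S. S., Y. Wang, S. Balakrishnan, P. Ravikumar, and A. Singh (2018). Robust nonparametric regression under Huber's ε-contamination model. arXiv:1805.10406.

Hampel, F. R., E. M. Ronchetti, P. J. Rousseeuw, and W. A. Stahel (1986). *Robust Statistics: The Approach Based on Influence Functions*. Wiley.

Hardt, M., B. Recht, and Y. Singer (2016). Train faster, generalize better: stability of stochastic gradient descent. In *ICML*.

Iverson, V., G. Kamath, A. Mouzakis, and A. Smith (2026). Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860.

Karimireddy, S. P., L. He, and M. Jaggi (2021). Learning from history for Byzantine robust optimization. In *ICML*.

Lerman, G., J. McQuown, and B. Mishra. Multiscale robust regression, multiscale influence analysis and application to edge detection. Manuscript.

Li, Y. and M. Neykov (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

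Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli 21*, 2308–2335.

Moradi, P., H. Akbarinodehi, and M. A. Maddah-Ali (2025). Adversarial robustness of nonparametric regression. arXiv:2505.17356.

Stein, E. M. (1993). *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press.

Zhao, P. and Z. Wan (2023). Robust nonparametric regression under poisoning attack. arXiv:2305.16771.
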